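# The Price of Shared Primary Users for Sleeping Experts in Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study capacity maximization by distributed learning when the channels available to the links change over time. Dams, Hoefer, and Kesselheim showed that no-ordering-regret learning gives a constant-factor approximation in standard interference models if availabilities are independent among links. They asked what happens under correlation caused by the locality of primary users. We answer this question for independent primary users that each hold one channel, where each link is covered by at most $d$ of them per channel.

Our main result is a network in which *every* no-ordering-regret protocol loses a factor of $\Omega\big((\frac{e}{e-1})^d/\sqrt d\big)$, although transmitting whenever possible achieves 41% of the optimum. A matching upper bound shows that $\frac{e}{e-1}$ is the exact base for unit-disk and bounded-independence conflict graphs. For general $C$-independent conflict graphs the loss is $O(C2^d)$, which is tight once $C$ is large in terms of $d$. If the primary users cover congruent disks in the plane that overlap at most $d$-fold, the worst-case loss for constant $C$ lies between $\Omega(d)$ and $O(d\log d)$.

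## 1 Introduction

Secondary spectrum access lets unlicensed devices use a channel at times and places where its licensed *primary users* are idle. A secondary sender-receiver pair, called a *link*, is told which channels it may currently use. It then decides on its own whether and where to transmit. The goal is *capacity maximization*, that is, a large number of successful transmissions.

Dams, Hoefer, and Kesselheim [5] analyzed regret learning in this scenario. A link earns $1$ for a success, $-1$ for a failed attempt, and $0$ for silence. It learns to do as well as the best fixed preference ordering of its actions. If availabilities are independent among links, this yields an $O(C)$-approximation, where $C$ is a parameter of the interference model and is constant in the standard cases. Under arbitrary correlation, a sequence with zero regret can lose a factor of $n$, the number of links. The authors left open how correlation affects the guarantee, in particular when it comes from a locality structure of primary and secondary users.

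In this paper, we model this structure directly. Primary users switch on and off independently, and each of them closes one channel for the links it covers. Two links are correlated when they share a primary user. The *depth* $d$ is the largest number of primary users covering one link on one channel. Depth $0$ is the independent model of [5].

We show that bounded depth restores a guarantee independent of the numbers of links and channels, but that the price is exponential in $d$. The cause is a selection effect. A link can transmit only when its own primary users are idle. Given this, it is typically one of very many links that can transmit, even if a constant fraction of the capacity lies in steps where only one link can. Links that avoid failures must therefore stay silent almost always.

### 1.1 Contribution and Related Work

Throughout, let $\gamma=e/(e-1)\approx1.582$. Our main lower bound (Theorem 3) uses one channel and links that all conflict with each other. Every no-ordering-regret protocol loses a factor of $\Omega(\gamma^d/\sqrt d)$ on this network. The worst-case loss remains exponential for every other value of the penalty for failed attempts (Corollary 1).

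In Section 3 we prove that the base $\gamma$ is exact for a class of conflict graphs that we call $O(1)$-clustered. It contains unit-disk graphs and bounded-independence graphs. It also contains planar SINR networks with uniform power, path-loss exponent above $2$, and a bounded ratio of noise-adjusted link lengths. For all $C$-independent graphs we prove a bound of $O(C2^d)$, and Theorem 4 matches it for $C\ge2(2d)^d$.

These exponential bounds allow primary users to cover arbitrary sets of links. If they cover disks, the loss is $O(Cd^2)$. For congruent disks with overlap at most $d$ it is $O(Cd\log d)$, and it can be $\Omega(d)$ (Theorems 2 and 5). Finally, the restriction to one channel per primary user cannot simply be dropped. A single primary user that occupies a random set of channels can cause a loss of $\Omega(\sqrt n)$ when there are sufficiently many channels (Theorem 6).

The closest work is [5], which builds on learning and game-theoretic approaches for one permanently available channel [1, 2, 7]. We take from it the model, the split into congested and uncongested channels, and the charging of congestion to transmitting links. Its lower bound makes the channel available either to one link or to all links, and exhibits one bad sequence. Our Theorems 3 and 5 produce this effect from independent primary users and apply to all no-ordering-regret protocols. In the related work on jamming [6], links do not see the state of the channel before they act.

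Efficiency guarantees for no-regret learning in Bayesian games with independent types are given in [9]. Limited correlation has been studied for prophet inequalities, where the loss is at most linear in the sparsity of linear correlations [10] or in the weighted degree of a Markov random field [14].

Our upper bound with base $\gamma$ rests on a maximal inequality for product spaces (Lemma 3). In the language of harmonic analysis, it bounds a Tauberian constant (see, e.g., [8]) for subcubes of codimension $d$. We are not aware of an earlier statement of it. Its proof uses the standard method of tensorizing a one-variable inequality.

## 2 Formal Description

### 2.1 General Problem Statement

There is a set $V$ of $n$ links and a set $K$ of $k$ channels. Interference is described by a directed *conflict graph* with weights $b_u(v)\ge0$ and $b_v(v)=0$. If a set $L$ of links transmits on a channel, then $v\in L$ succeeds if and only if $\sum_{u\in L}b_u(v)\le1$. The set $L$ is *feasible* if all its members succeed. We say that $u$ *blocks* $v$ if $b_u(v)=2$. We always assume $C\ge1$.

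**Definition 1 (cf. [2, 5]).** *A conflict graph is $C$-independent if every feasible set $L$ has a subset $L'$ with $|L'|=\Omega(|L|)$ and $\sum_{v\in L'}b_u(v)\le C$ for all $u\in V$.*

Geometric models often have a stronger property, which implies Definition 1 with $L'=L$. Let $\operatorname{cap}(U)$ be the largest size of a feasible subset of $U$.

**Definition 2.** *A conflict graph is $C$-clustered if $V$ has a partition into clusters $V_1,V_2,\dots$ such that, for all $u\in V$,*
$$\sum_i\operatorname{cap}(V_i)\cdot\max_{v\in V_i}b_u(v)\le C .$$

For example, let adjacent links of an undirected graph block each other, and let every two-hop neighborhood have independence number at most $f$. For unit-disk graphs, $f=O(1)$. Take a maximal independent set as cluster centers and attach every other link to an adjacent center. Each cluster has capacity at most $f$, and each link has neighbors in at most $f$ clusters. Hence $C\le2f^2$.

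Next, consider the SINR model in the plane with uniform power $\phi$, noise $\nu$, threshold $\beta\ge1$, and constant path-loss exponent $\alpha>2$. Link $v$ has sender $s_v$ and receiver $r_v$, with $\phi|s_v-r_v|^{-\alpha}>\beta\nu$. For $u\ne v$ the weights are
$$b_u(v)=\min\left\{2,\frac{R_v^\alpha}{|s_u-r_v|^\alpha}\right\},\qquad\text{where}\quad R_v^\alpha=\frac{\beta\phi}{\phi|s_v-r_v|^{-\alpha}-\beta\nu}.$$
Here $R_v\ge|s_v-r_v|$ is the noise-adjusted length. Let $\Delta=\max R_v/\min R_v$. Form a cluster from the links with $R_v\in[2^i,2^{i+1})$ whose receivers lie in the same grid square of side $2^i$. Weights inside a cluster are at least $4^{-\alpha}$, so its capacity is $O(1)$. For fixed $i$, summing over rings of squares around $s_u$ gives $O(\sum_{j\ge1}j^{1-\alpha})=O(1)$. Hence the graph is $O(1+\log\Delta)$-clustered.

We now describe the availabilities. Each primary user $j$ holds one channel and is idle ($X_j=1$) with probability $\rho_j>0$. Otherwise $X_j=0$. We write $\rho(J)=\prod_{j\in J}\rho_j$. Let $S_{v,\kappa}$ be the set of primary users of channel $\kappa$ that cover $v$, and let $A_{v,\kappa}$ be the event that they are all idle. The network has *depth* $d$ if $|S_{v,\kappa}|\le d$ for all $v$ and $\kappa$.

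To include the model of [5], each link also has a private random set $M_v\subseteq K$ with an arbitrary distribution. Channel $\kappa$ is *available* to $v$ if $\kappa\in M_v$ and $A_{v,\kappa}$ occurs. All $X_j$ and $M_v$ are mutually independent and are drawn afresh in each step.

In each step, the optimum assigns as many links as possible to one available channel each, with a feasible set on every channel. We denote its expected size by $OPT$.

### 2.2 No-Regret Learning

In a *protocol*, the action of a link in step $t$ is either silence or one available channel. It is a function of the link's own available set and of a random variable $H_t$, which comprises the past and all random bits. Thus a link may know everything except the current availabilities of other links and the states behind them.

To describe averages over $T$ steps, we draw $t$ uniformly from $\{1,\dots,T\}$ and put $H=(t,H_t)$. All probabilities refer to this random step. Note that $H$ is independent of the current values of all $X_j$ and $M_v$.

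Let $Y_{v,\kappa}$ indicate that $v$ transmits on $\kappa$. Put $q_{v,\kappa}=\mathbb E[Y_{v,\kappa}]$ and $q_v=\sum_\kappa q_{v,\kappa}$, and let $w_v$ be the probability that $v$ succeeds. The totals are $Q=\sum_vq_v$ and $W=\sum_vw_v$. The expected utility of $v$ is $2w_v-q_v$.

An *ordering* ranks the channels and silence, and it plays the highest-ranked available action.

**Definition 3 (cf. [5, 12]).** *A protocol has regret $\varepsilon\ge0$ if, for every link $v$, every ordering has expected utility at most $2w_v-q_v+\varepsilon$ against the actions of the other links. It is a no-ordering-regret protocol if $\varepsilon\to0$ as $T\to\infty$.*

This is the ordering regret of [5] per step, with the expectation taken over the whole run. Accordingly, our results are statements about expectations. A protocol *loses a factor of* $\Phi$ if $\limsup_{T\to\infty}W\le OPT/\Phi$.

No-ordering-regret protocols exist under any correlation. Running Exp4 [3] over all orderings, as in [13], gives $\varepsilon=O(k\sqrt{\log(k+1)/T})$ using only a link's own feedback. The running time of this method is exponential in $k$.

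## 3 Convergence with No-Ordering-Regret Learning

This section proves the guarantees that the examples in Section 4 will match.

**Theorem 1.** *In a network of depth $d$, every protocol with regret $\varepsilon$ satisfies $OPT\le\Phi\cdot(W+\varepsilon n)$, where*

*(a) $\Phi=O(C\gamma^de^{5\sqrt d})$ if the conflict graph is $C$-clustered, and*

*(b) $\Phi=O(C2^d)$ if the conflict graph is $C$-independent.*

For the second theorem, each primary user has a *zone* in the plane and covers the links whose senders lie in it.

**Theorem 2.** *Let $d\ge2$, let the conflict graph be $C$-independent, and let all zones be closed disks. Then the inequality of Theorem 1 holds with $\Phi=O(Cd^2)$. If the disks are congruent and no point of the plane lies in more than $d$ zones of one channel, it holds with $\Phi=O(Cd\log d)$.*

We first relate attempts to successes. We then bound separately the parts of the optimum that use uncongested and congested channels.

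**Lemma 1 (cf. [2, 5]).** *We have $q_v\le2w_v+\varepsilon$ for all $v$, and hence $Q\le2W+\varepsilon n$.*

*Proof.* The ordering that ranks silence first has utility $0$. □

Let $B_{v,\kappa}$ be the event that $\sum_ub_u(v)Y_{u,\kappa}>1$. We call $\kappa$ *congested* for $v$ if
$$\Pr[B_{v,\kappa}\mid A_{v,\kappa}]>\frac1{64}.$$
Let $L_\kappa$ be the set of links that the optimum assigns to $\kappa$ and for which $\kappa$ is congested. This random set is feasible.

**Lemma 2.** *We have $OPT\le2(W+\varepsilon n)+\sum_\kappa\mathbb E|L_\kappa|$.*

*Proof.* Fix a link $v$. Let $\sigma$ rank its uncongested channels first, followed by silence. Condition on $M_v$, which is independent of the family of all events $A_{v,\kappa}$ and $B_{v,\kappa}$.

Let $\kappa_1,\dots,\kappa_m$ be the uncongested channels in $M_v$, in the order of $\sigma$. Put $p_i=\Pr[A_{v,\kappa_i}]$ and $\pi_i=\prod_{h<i}(1-p_h)$. The events $A_{v,\kappa_i}$ involve disjoint sets of primary users and are therefore independent. So $\sigma$ uses $\kappa_i$ with probability $p_i\pi_i$, and it transmits with probability $a=1-\pi_{m+1}$.

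The probability that $\sigma$ uses $\kappa_i$ and fails is at most
$$p_i\min\left\{\pi_i,\tfrac1{64}\right\}\le\tfrac18p_i\sqrt{\pi_i}\le\tfrac14\left(\sqrt{\pi_i}-\sqrt{\pi_{i+1}}\right),$$
where we used $1-\sqrt{1-p_i}\ge p_i/2$. Summing over $i$, the failure probability is at most $(1-\sqrt{\pi_{m+1}})/4\le a/4$. Thus $\sigma$ has expected utility at least $a/2$.

Now average over $M_v$ and apply Definition 3. The probability that some uncongested channel is available to $v$ is at most $2(w_v+\varepsilon)$. Summing over $v$ proves the lemma. □

For the congested channels we use the following inequality, in which the constant $\gamma$ originates.

**Lemma 3.** *Let $X_1,\dots,X_N$ be independent random variables with finite ranges, and let $g\ge0$ be a function of them. For $S\subseteq[N]$ put $g_S=\mathbb E[g\mid X_j,\ j\in S]$. Let $m\ge2$ be an integer and $\theta=(1-\frac1e)(1-\frac1m)$. Then*
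$$\mathbb E\left[\max_{S\subseteq[N]}\theta^{|S|}g_S^m\right]\le\mathbb E[g^m].$$

*Proof.* We first show that, for all $z\ge0$,
$$\max\{1,\theta z^m\}\le z^m-m(z-1).\tag{1}$$
The bound on $1$ is Bernoulli's inequality. For the other term, $m(z-1)/z^m$ is maximized at $z=m/(m-1)$. Its value there is
$$\left(1-\tfrac1m\right)^{m-1}\le e^{-1+1/m}\le\left(1-\tfrac1m\right)\tfrac1e+\tfrac1m=1-\theta,$$
where the second step uses convexity of the exponential function. This proves (1).

For a random variable $Z\ge0$ with positive mean, substitute $z=Z/\mathbb EZ$ and take expectations. The linear term vanishes, and we obtain
$$\mathbb E\max\{(\mathbb EZ)^m,\theta Z^m\}\le\mathbb E[Z^m].\tag{2}$$
This also holds if $\mathbb EZ=0$.

For $0\le i\le N$ define
$$G_i=\max\left\{\theta^{|S\cap[i]|/m}\,g_S\ :\ S\supseteq\{i+1,\dots,N\}\right\}.$$
Then $G_0=g$, and $G_N^m$ is the maximum in the lemma. Let $\mathbb E_i$ denote expectation over $X_i$ alone. A term of $G_i$ with $i\in S$ is at most $\theta^{1/m}G_{i-1}$. A term with $i\notin S$ is at most $\mathbb E_iG_{i-1}$, because $g_S=\mathbb E_i\,g_{S\cup\{i\}}$. Therefore
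$$G_i^m\le\max\{(\mathbb E_iG_{i-1})^m,\ \theta G_{i-1}^m\}.$$
Applying (2) with the other coordinates fixed gives $\mathbb E[G_i^m]\le\mathbb E[G_{i-1}^m]$. The lemma follows by induction. □

*Proof (of Theorem 1(a)).* Fix a channel $\kappa$ and a cluster $V_i$. Put $\bar b_u=\max_{v\in V_i}b_u(v)$ and
$$g=\Pr\Big[\sum_u\bar b_uY_{u,\kappa}>1\ \Big|\ X\Big],$$
where $X$ is the state of all primary users. Since $0\le g\le1$, Markov's inequality gives $\mathbb E[g^m]\le\mathbb E[g]\le\sum_u\bar b_uq_{u,\kappa}$.

Suppose that $v\in V_i\cap L_\kappa$, and let $S=S_{v,\kappa}$. Then $A_{v,\kappa}$ occurs, so the current value of $g_S$ is
$$\mathbb E[g\mid A_{v,\kappa}]\ge\Pr[B_{v,\kappa}\mid A_{v,\kappa}]>\tfrac1{64}.$$
As $|S|\le d$, Lemma 3 and Markov's inequality yield
$$\Pr[V_i\cap L_\kappa\ne\emptyset]\le64^m\theta^{-d}\sum_u\bar b_uq_{u,\kappa}.$$
Choose $m=2+\lfloor\sqrt d/2\rfloor$. Then
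$$64^m\theta^{-d}\le4096\cdot8^{\sqrt d}\,\gamma^de^{d/(m-1)}\le4096\,\gamma^de^{5\sqrt d}.$$
We always have $|V_i\cap L_\kappa|\le\operatorname{cap}(V_i)$. Summing over clusters and channels and using Definition 2 gives
$$\sum_\kappa\mathbb E|L_\kappa|\le4096\,C\gamma^de^{5\sqrt d}\,Q .$$
Lemmas 1 and 2 complete the proof. □

Without clusters, we charge congestion to individual transmitting links. For the rest of this section we fix a channel and omit the index $\kappa$. In particular, $q_u$ now stands for $q_{u,\kappa}$. Put $\xi_j=X_j/\rho_j$ and $\xi_J=\prod_{j\in J}\xi_j$, so that $\mathbb E\xi_J=1$.

**Lemma 4.** *Let the conflict graph be $C$-independent. For each link $v$, let $D_v\subseteq V$ satisfy $\Pr[\bigcup_{u\in D_v}A_u\mid A_v]\le\frac1{128}$. Define*
$$\mathcal J_u=\{\emptyset\}\cup\{S_u\cap S_v: v\in V,\ u\notin D_v\},\qquad h=\max_u\mathbb E\Big[\max_{J\in\mathcal J_u}\xi_J\Big].$$
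*Then $\mathbb E|L|=O(Ch\sum_uq_u)$.*

*Proof.* We can write $Y_u=\mathbf 1_{A_u}Z_u$, where $Z_u$ indicates that $u$ would choose this channel if $A_u$ occurred. The variable $Z_u$ depends only on $H$, $M_u$, and the primary users of other channels. Hence
$$\Pr[Y_u=1\mid A_v]=\rho(S_u\setminus S_v)\,\mathbb EZ_u=\frac{q_u}{\rho(S_u\cap S_v)}.$$

Suppose the channel is congested for $v$. Given $A_v$, with probability more than $1/128$ the event $B_v$ occurs while no link of $D_v$ transmits on the channel. By Markov's inequality,
$$1\le128\sum_{u\notin D_v}\frac{b_u(v)\,q_u}{\rho(S_u\cap S_v)}.\tag{3}$$

Fix an outcome and take $L'\subseteq L$ from Definition 1. For $v\in L'$ all of $S_v$ is idle, so $1/\rho(S_u\cap S_v)=\xi_{S_u\cap S_v}$. Summing (3) over $v\in L'$ gives
$$|L'|\le128\,C\sum_uq_u\max_{J\in\mathcal J_u}\xi_J .$$
Taking expectations proves the lemma. □

By Lemmas 1, 2, and 4, a bound on $h$ that is valid on every channel gives $\Phi=O(Ch)$. Bounding the maximum by the sum shows $h\le\max_u|\mathcal J_u|$.

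*Proof (of Theorem 1(b)).* Take $D_v=\emptyset$ and use $|\mathcal J_u|\le2^d$. □

*Proof (of Theorem 2).* We use two standard facts. Given $m\ge1$ disks, the set of disks containing a point takes at most $m^2-m+2$ values as the point ranges over the plane. For $\ell\ge1$, only $O(m\ell)$ of these sets have size at most $\ell$ [4, 15].

With $D_v=\emptyset$, the first fact gives $|\mathcal J_u|\le d^2$. This proves the first claim.

For the second claim, let all radii be $1$. If $S_u\cap S_v\ne\emptyset$, every disk of $S_u$ lies within distance $4$ of $s_v$. By an area argument there are at most $16d$ such disks, so $S_u$ takes at most $(16d)^2$ values. Put $\eta=1/(128(16d)^2)$ and
$$D_v=\{u: S_u\cap S_v\ne\emptyset,\ \rho(S_u\setminus S_v)<\eta\}.$$
A union bound over the distinct sets $S_u$ shows that $D_v$ satisfies the hypothesis of Lemma 4.

Fix $u$. Every nonempty $J\in\mathcal J_u$ has $\rho(S_u\setminus J)\ge\eta$. We define a random set $R\subseteq S_u$ and variables $\xi'_j$, independently for each $j\in S_u$:

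- If $\rho_j\le1/2$, put $j\in R$ and $\xi'_j=\xi_j$.
- Otherwise, let $\xi'_j$ take the values $0,2,1$ with probabilities $1-\rho_j$, $1-\rho_j$, $2\rho_j-1$, coupled so that $\xi'_j=0$ exactly when $X_j=0$. Put $j\in R$ exactly when $\xi'_j\ne1$.

Then $\mathbb E[\xi'_J\mid X]=\xi_J$, so Jensen's inequality gives $\mathbb E\max_J\xi_J\le\mathbb E\max_J\xi'_J$. Given $R$, the product $\xi'_J=\xi'_{J\cap R}$ has mean $1$. Consequently,
$$\mathbb E\max_{J\in\mathcal J_u}\xi_J\le\mathbb E\,\big|\{J\cap R:J\in\mathcal J_u\}\big|=\mathbb E\,\big|\{R\setminus J:J\in\mathcal J_u\}\big|.$$

Since $\Pr[j\in R]\le2(1-\rho_j)\le2\ln(1/\rho_j)$, every nonempty $J\in\mathcal J_u$ satisfies
$$\mathbb E\,2^{|R\setminus J|}\le\rho(S_u\setminus J)^{-2}\le\eta^{-2}.$$
Let $\ell=2\log_2(d/\eta)=O(\log d)$. By Markov's inequality and $|\mathcal J_u|\le d^2$, the expected number of nonempty $J$ with $|R\setminus J|>\ell$ is at most $1$.

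It remains to count the sets $R\setminus J$ of size at most $\ell$. Each is the set of disks of $R$ that miss some point, and all disks of $R$ contain $s_u$. Enlarge the disks slightly, without changing any of these sets, so that $s_u$ is interior to all of them. Inversion about $s_u$ turns their complements into disks. By the second fact, there are $O(d\ell)$ such sets. Hence $h=O(d\log d)$. □

## 4 Lower Bounds

We now show how little room these guarantees leave. Theorems 3 to 5 use a single channel and $M_v=K$ for all links. A network in which all links block each other is a unit-disk graph and is $2$-clustered.

**Theorem 3.** *For every $d\ge1$ there is a single-channel network of depth $d$, in which all links block each other, with the following properties.*

*(i) Every no-ordering-regret protocol loses a factor of $\Omega(\gamma^d/\sqrt d)$.*

*(ii) Every protocol satisfies $W\le e^{-a^2/(2d)}Q+e^{a+1}\gamma^{-d}\,OPT$ for all $T$ and all $a\ge1$.*

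*(iii) If every link transmits whenever the channel is available to it, then $W\ge0.41\,OPT$.*

*Proof.* Let $\lambda=d/(e-1)$. There are $d^2+d$ primary users. Each is idle with probability $\rho$, where $\rho/(1-\rho)=\lambda/d^2$. For every set of $d$ primary users there is one link covered by exactly this set.

Let $Z$ be the number of idle primary users. Then $OPT=\Pr[Z\ge d]$. For $j\ge d$, the binomial formula gives
$$\Pr[Z=j+1]\le\frac{\lambda}{j+1}\Pr[Z=j].\tag{4}$$
The ratio in (4) is less than $1/(e-1)$. Hence $\Pr[Z=d]\ge(1-\frac1{e-1})\,OPT\ge0.41\,OPT$. When $Z=d$, the channel is available to exactly one link. This proves (iii).

Let $r$ be an integer with $0\le r\le\lambda$. Since $d+\lambda=e\lambda$, the increasing function $y\mapsto\ln\frac{d+y}\lambda$ is at most $1$ on $[0,\lambda]$. Its integral over this interval is $d-d\ln(e-1)=d\ln\gamma$. Therefore
$$\sum_{i=1}^r\ln\frac{d+i}\lambda\ge\int_0^r\ln\frac{d+y}\lambda\,\mathrm dy\ge d\ln\gamma-(\lambda-r).$$
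Applying (4) $r$ times to each term of the tail gives
$$\Pr[Z\ge d+r]\le OPT\cdot\prod_{i=1}^r\frac\lambda{d+i}\le e^{\lambda-r}\gamma^{-d}\,OPT.$$

Now consider any protocol. Whether a link attempts a transmission depends only on $H$ and its own $d$ primary users, and an attempt requires these to be idle. Given an attempt by this link, $Z$ is therefore distributed as $d+Z'$, where $Z'\sim\operatorname{Bin}(d^2,\rho)$. The mean $\mu=\lambda(1-\rho)$ of $Z'$ lies in $[\lambda-1,\lambda]$, because $\lambda\rho\le\lambda^2/d^2<1$.

In steps with $Z<d+r$ we bound successes by attempts. Every other step has at most one success. This gives
$$W\le Q\cdot\Pr[Z'<r]+e^{\lambda-r}\gamma^{-d}\,OPT.\tag{5}$$

For (ii), take $r=\max\{0,\lceil\mu-a\rceil\}$. Then $r\le\lambda$ and $\lambda-r\le a+1$. The Chernoff bound gives $\Pr[Z'<r]\le e^{-a^2/(2\mu)}\le e^{-a^2/(2d)}$.

For (i) we may assume $d\ge4$, since $W\le OPT$ always holds. Take $r=\lfloor\mu\rfloor-1\ge0$, so that $\lambda-r\le3$. A binomial variable with mean $\mu$ has a median of at least $\lfloor\mu\rfloor$ [11], so $\Pr[Z'\le r]\le1/2$. Moreover, $Z'$ has variance $\Theta(d)$ and $|r-\mu|\le2$. By Stirling's formula, $\eta:=\Pr[Z'=r]=\Omega(1/\sqrt d)$. Inserting $\Pr[Z'<r]\le1/2-\eta$ and Lemma 1 into (5) yields
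$$2\eta W\le e^3\gamma^{-d}\,OPT+\varepsilon n/2 .$$
Letting $\varepsilon\to0$ proves (i). □

Together with Theorem 1(a), this determines the worst-case loss in $C$-clustered graphs as $\gamma^{d+o(d)}$ for every constant $C\ge2$.

The example also exists in the planar SINR model with uniform power, $\beta=2$, and $\nu=0$. Put the senders at distinct points of the unit circle and all receivers at its center. The zones can even be convex and arbitrarily close to the unit disk. For each primary user, take the convex hull of the concentric disk of radius $1-\delta$ and the senders it should cover. This zone contains no other sender. So the $O(Cd^2)$ bound of Theorem 2 does not extend to convex zones that are nearly disks.

One might try to make links more tolerant of failures. Part (ii) shows that no choice of the penalty removes the exponential loss.

**Corollary 1.** *Let a failed attempt have utility $-s$, where $s\ge0$ may depend on $d$. Then there is a single-channel network of depth at most $d$, in which all links block each other, and a no-ordering-regret protocol for this utility that loses a factor of $\Omega(e^{d/20})$.*

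*Proof.* Suppose $s\le e^{-d/20}$. Take two links to which the channel is always available, and let each transmit independently with probability $1/(1+s)$. Both actions have expected utility $0$, so the regret is $0$. We have $W\le2s$ and $OPT=1$.

Otherwise, take the network of Theorem 3 and any no-ordering-regret protocol. Comparison with silence gives
$$Q\le(1+1/s)W+\varepsilon n/s\le2e^{d/20}W+\varepsilon n/s .$$
Apply (ii) with $a=d/3$. For large $d$ we have $2e^{d/20-d/18}\le1/2$, so $\limsup W\le2e^{d/3+1}\gamma^{-d}\,OPT$. Since $\ln\gamma-1/3>1/20$, the claim follows. □

Next we show that $2^d$ is the best possible function $f$, up to a constant factor, in a guarantee of the form $C\cdot f(d)$ for all $C$-independent graphs.

**Theorem 4.** *For every $d\ge1$ and $C\ge2(2d)^d$ there is a single-channel network of depth $d$ with a $C$-independent conflict graph in which every no-ordering-regret protocol loses a factor of $\Omega(C2^d)$.*

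*Proof.* Let $\rho=1/(2d)$ and $N=4\rho^{-d}$. There are $d$ groups of $N$ primary users, each idle with probability $\rho$. We use two kinds of links.

For each choice of one primary user from every group there is a *strong* link, which we identify with the set of primary users covering it. No link interferes with a strong link.

A *weak* link is a triple $(J,F,c)$, and we include all triples of the following form:

- $J$ contains at most one primary user from each group, and it is the set covering the link.
- $F$ consists of exactly $\rho^{|J|-d}$ strong links that contain $J$ and are pairwise disjoint outside $J$.
- $c\in\{1,\dots,\lfloor C/2\rfloor\}$ is a color.

This link is blocked by the strong links in $F$ and by every other weak link $(J',F',c)$ with $F\cap F'\ne\emptyset$. All remaining weights are $0$.

In a feasible set, weak links of one color have disjoint families. So a strong link blocks at most $C/2$ members of the set, and a weak link $(J,F,c)$ blocks at most $|F|\le C/2$ of them. The graph is thus $C$-independent.

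Consider a protocol with regret $\varepsilon$. Strong links never fail, so each of them stays silent on an available channel with probability at most $\varepsilon$. Given an attempt by a weak link $v=(J,F,c)$, the channel is available to the members of $F$ independently, each with probability $1/|F|$. It is available to none of them with probability at most $1/e$. Hence
$$w_v\le q_v/e+\varepsilon n\le2w_v/e+\varepsilon(n+1).$$
So $w_v\to0$ as $\varepsilon\to0$. Only the $N^d$ strong links contribute in the limit, which gives $\limsup W\le(N\rho)^d$.

We now construct a large feasible set of weak links. Fix $J$ and suppose that it misses $s\ge1$ groups. The strong links containing $J$ correspond to the vectors in $\mathbb Z_N^s$. Partition them into the $N^{s-1}$ cosets of the subgroup generated by $(1,\dots,1)$. The $N$ members of a coset are pairwise disjoint outside $J$.

Call a member *exact* if none of its primary users outside $J$ is idle. This has probability $(1-\rho)^s\ge1/2$, independently of the state of $J$. From the exact members of each coset, form as many disjoint families of size $\rho^{-s}$ as possible. The expected number of families per coset is at least $N\rho^s/2-1\ge N\rho^s/4$.

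If all of $J$ is idle, schedule $(J,F,c)$ for each of these families $F$ and every color $c$. If $s=0$ and all of $J$ is idle, schedule $(J,\{J\},c)$ for every color. A strong link can occur in a scheduled family only for the set $J$ that equals its set of idle primary users. So the scheduled families are pairwise disjoint, and the schedule is feasible.

There are $2^d$ choices for the set of groups that $J$ meets. A choice with $s\ge1$ contributes in expectation at least
$$(N\rho)^{d-s}\cdot N^{s-1}\cdot N\rho^s/4=(N\rho)^d/4$$
links per color. The choice with $s=0$ contributes $(N\rho)^d$. Therefore $OPT\ge\lfloor C/2\rfloor\,2^d(N\rho)^d/4$. □

The next example shows that the bound for congruent disks is tight up to the logarithmic factor when $C$ is constant. It has $n=d$ links, so it also extends the $\Omega(n)$ bound of [5] from one bad sequence to all no-ordering-regret protocols.

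**Theorem 5.** *For every $d\ge3$ there is a single-channel network with $d$ links that all block each other and $d$ primary users whose zones are congruent disks, in which every no-ordering-regret protocol loses a factor of $(d+3)/6$.*

*Proof.* Let $\omega$ be a primitive $d$-th root of unity in the complex plane. Put sender $v$ at $\omega^v$, and center zone $j$ at $-\omega^j$. The distance $|\omega^v+\omega^j|$ equals $2$ if $v=j$ and is smaller otherwise. With a radius slightly below $2$, link $v$ is covered by all primary users except user $v$.

Let each primary user be idle with probability $\rho=3/4$. Then $OPT=\rho^d(1+d/3)$. An attempt by $v$ is independent of $X_v$. So the expected number of attempts in steps where some primary user is active is $Q/4$. By Lemma 1,
$$W\le Q/4+\rho^d\le W/2+\varepsilon n/4+\rho^d .$$
Hence $\limsup W\le2\rho^d$. □

Finally, we drop the assumption that each primary user holds one channel. Then no bound in terms of $d$ and $C$ exists, even if a single primary user frees the same channels for all links. Unlike Theorems 3 to 5, this example exhibits one bad protocol.

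**Theorem 6.** *For every integer $r\ge2$ there is a network with $r^2+1$ links that all block each other, $r^2+\binom{r^2}r$ channels, fixed sets $M_v$, and one primary user that leaves a random set of channels free for all links, in which a protocol with regret $0$ loses a factor of $r/4$.*

*Proof.* Let $m=r^2$, and number the links $0,\dots,m$. There is a private channel $\kappa_v$ for each $v\in[m]$ and a shared channel $\kappa_E$ for each $r$-subset $E\subseteq[m]$. The set $M_0$ consists of all shared channels. For $v\in[m]$ let $M_v=\{\kappa_v\}\cup\{\kappa_E:v\in E\}$.

Put $\eta=r/(m+1)$. With probability $1-\eta$, the primary user frees one uniformly random shared channel. With probability $\eta$, it picks a uniformly random $(r-1)$-subset $U\subseteq[m]$. It then frees $\kappa_v$ for all $v\in U$ and $\kappa_{U\cup\{v\}}$ for all $v\in[m]\setminus U$. In the second case all links of $[m]$ can succeed together, so $OPT\ge\eta m\ge r/2$.

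Let link $0$ always transmit on its first available channel. Let every other link transmit on its private channel when this is available, and stay silent otherwise. All attempts succeed, and $W=1+\eta(r-1)\le2$.

Link $0$ has utility $1$ in every step. A link $v\in[m]$ has utility $1$ in the steps with $v\in U$. In every other step at most one channel is available to $v$, and an ordering uses this channel $\kappa_E$ exactly if it ranks $\kappa_E$ above silence. Doing so causes a collision with link $0$ with probability at least $(1-\eta)/\binom mr$. It gains a success only if $U=E\setminus\{v\}$, which has probability $\eta/\binom m{r-1}$. These two quantities are equal by the choice of $\eta$. So no ordering improves the utility of $v$. □

For constant $C\ge2$ and $C$-independent graphs that need not be clustered, our bounds place the base of the exponential between $e/(e-1)$ and $2$. Its exact value remains open, as does the question of whether the factor $\log d$ for congruent disks is necessary.
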